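# Customized Proximal Point Algorithms in Which Each Block Chooses Its Own Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation-free customized proximal point algorithm of Jiang, Peng and Deng is intended for separable problems whose blocks decide independently. Yet all blocks must extrapolate the multiplier with the same parameter. We show that, for finite-dimensional convex problems with a saddle point, they need not agree. Let block $i$ have constraint matrix $A_i$, proximal weight $r_i$ and extrapolation parameter $\alpha_i$, and let $\sigma$ be the dual step size. If all $\alpha_i\ge 1/6$, the method converges on every equality constrained problem with these matrices if and only if $\sigma\sum_i(1+2\alpha_i)r_i^{-1}A_iA_i^{\mathrm T}\prec 4I$. The bound $1/6$ cannot be lowered. If all $\alpha_i\ge1/4$, the same condition suffices for inequality constraints and for the general Chambolle–Pock method.

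We then let each block $i$ use its own linear forecast, possibly delayed, for each group $j$ of constraints. Small step sizes give convergence if the leads of the forecasts have the form $\beta_i+\gamma_j$ with positive summands. If they cannot be written in this form even with nonnegative summands, the method diverges on a fixed linear system for all small step sizes. Finally, convexity cannot be replaced by monotonicity: for strongly monotone operators, any mismatch between two blocks permits divergence.

**Keywords** Separable convex optimization · Customized proximal point algorithm · Chambolle–Pock method · Extrapolation · Zames–Falb multiplier

**Mathematics Subject Classification** 90C25 · 65K10 · 93D10

## 1 Introduction

### 1.1 Customized Proximal Point Algorithm

For the convex problem $\min\{\theta(x)\mid Ax=b\}$, consider the iteration

$$
\begin{cases}
\lambda^{k+1}=\lambda^k-\sigma(Ax^k-b),\\
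x^{k+1}=\arg\min_x\Big\{\theta(x)+\frac r2\big\|x-x^k-\frac1rA^{\mathrm T}[(1+\alpha)\lambda^{k+1}-\alpha\lambda^k]\big\|^2\Big\}.
\end{cases}\tag{1.1}
$$

The choice $\alpha=1$ gives the customized proximal point algorithm (CPPA) of He, Yuan and Zhang [2], an instance of the method of Chambolle and Pock [3]. Jiang, Peng and Deng [1] took $\alpha\in(1/2,1)$ and $\sigma=\alpha/t$, and called the result gCPPA.

For $\alpha>1/2$, the sharp step-size condition is

$$
\sigma\|A\|^2/r<4/(1+2\alpha).\tag{1.2}
$$

He, Ma and Yuan [4] obtained it for linear constraints, in the language of the proximal augmented Lagrangian method. Banert, Upadhyaya and Giselsson [5] proved it for the general Chambolle–Pock method. For $0<\alpha\le1/2$, Upadhyaya [6] proved convergence under the smaller bound $4\alpha(2-\alpha)/(1-2\alpha+9\alpha^2-4\alpha^3)$.

### 1.2 Extrapolation for Separable Problems

The separable problem is

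$$
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b\Big\}.\tag{1.3}
$$

The extension eCPPA of [1] updates the blocks in parallel. Its motivation is a supply chain in which firms decide independently and act at once. In that picture $\lambda$ is a price, and $(1+\alpha)\lambda^{k+1}-\alpha\lambda^k$ is a forecast of it. Each firm has its own proximal weight, but all firms are assumed to make the same forecast. This suggests a question.

*Does the method still converge if every block chooses its own $\alpha_i$, and what does the disagreement cost in step size?*

Block-dependent step sizes are standard [7,8]. Block-dependent extrapolation weights occur in randomized and multi-timescale methods [9,10], but there they are dictated by the update schedule. In continuous time, Yamashita et al. [11] add a separate phase lead to each integrator of the primal-dual flow, in a way that preserves passivity. We know of no result on freely chosen $\alpha_i$ in (1.1).

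The difficulty is easy to locate. With a common $\alpha$, extrapolation contributes the damping term $\alpha\|Ax-b\|^2$ to the usual energy estimate. With different parameters this becomes $\langle\sum_i\alpha_iA_i(x_i-x_i^*),Ax-b\rangle$, which has no sign.

### 1.3 Contributions

All results concern finite-dimensional problems with a saddle point and parameters that are constant in time.

1. *Disagreement costs nothing* (Theorem 2.9). For equality constraints and $\alpha_i\ge1/6$, the exact convergence condition is
$$\sigma\sum_i\frac{1+2\alpha_i}{r_i}A_iA_i^{\mathrm T}\prec4I.$$
Each block pays for its own parameter only, however many blocks there are and however far apart their parameters lie. For $\alpha_i\ge1/4$, the condition is sufficient for the general Chambolle–Pock method. We also give the version with strong convexity.

2. *There is a limit to this freedom* (Theorem 2.10). Suppose a block may forecast different prices differently. Apart from a boundary case, the solvability of one system of linear inequalities decides whether small step sizes guarantee convergence.

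3. *Monotonicity is not enough* (Example 3.2). No argument that uses only the monotonicity of $\partial\theta_i$, such as a proximal point interpretation, can prove the first result.

As a by-product, Theorem 2.9 replaces the bound of [6] by the sharp bound (1.2) for a common $\alpha\in[1/4,1/2]$ in finite dimensions. At $\alpha=1/4$ the two bounds are $7/4$ and $8/3$.

Our tool is the multiplier method of Zames and Falb [12], in the discrete form of Willems and Brockett [13]. Lessard, Recht and Packard [14] brought it to the analysis of optimization algorithms, and exponentially weighted noncausal versions appear in [15]. We prove everything we need from this theory. The main new ingredient is an explicit family of multipliers, one for each value of $\alpha_i$, that are compatible with each other and all tight at once.

Section 2 states the algorithms and proves the two theorems. Section 3 gives examples, and Section 4 concludes.

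## 2 Two Algorithms with Block-Dependent Extrapolation

### 2.1 The Algorithms and a Convergence Criterion

Let $A=(A_1,\dots,A_p)$ and

$$
L(x,\lambda)=\sum_{i=1}^p\theta_i(x_i)-\lambda^{\mathrm T}(Ax-b)-\varphi(\lambda).
$$

The functions $\theta_i$ and $\varphi$ are closed, proper and convex, and set constraints are included in $\theta_i$. We fix $\mu_i\ge0$ such that $\theta_i-\frac{\mu_i}2\|\cdot\|^2$ is convex. We assume that $L$ has a saddle point.

The choice $\varphi=0$ gives (1.3). The indicator of the nonnegative orthant gives the constraint $Ax\ge b$. A general $\varphi$ gives the setting of [3].

**Algorithm 2.1: One parameter for each block**

Given $\sigma,r_i>0$ and $\alpha_i\ge0$, compute

$$
\begin{cases}
\lambda^{k+1}=\arg\min_\lambda\big\{\varphi(\lambda)+\frac1{2\sigma}\|\lambda-\lambda^k+\sigma(Ax^k-b)\|^2\big\},\\
x_i^{k+1}=\arg\min_{x_i}\big\{\theta_i(x_i)+\frac{r_i}2\|x_i-x_i^k-\frac1{r_i}y_i^{k+1}\|^2\big\},\quad i=1,\dots,p,
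\end{cases}\tag{2.1}
$$

where $y_i^{k+1}=A_i^{\mathrm T}[(1+\alpha_i)\lambda^{k+1}-\alpha_i\lambda^k]$.

For the second algorithm, split $\lambda=(\lambda_1,\dots,\lambda_q)$ and assume $\varphi(\lambda)=\sum_j\varphi_j(\lambda_j)$. Let $A_{ji}$ be the corresponding blocks of $A$. Let $\mathcal E$ be a bipartite graph such that $A_{ji}=0$ for $(j,i)\notin\mathcal E$.

**Algorithm 2.2: One forecast for each block and constraint**

For $(j,i)\in\mathcal E$, fix a real polynomial $P_{ji}(z)=\sum_{l=0}^dc_{jil}z^l$ with $P_{ji}(1)=1$, where $d\ge1$. Starting from $x^0,\lambda^0,\dots,\lambda^{1-d}$, run (2.1) with

$$
y_i^{k+1}=\sum_{j:(j,i)\in\mathcal E}A_{ji}^{\mathrm T}\sum_{l=0}^dc_{jil}\lambda_j^{k+1-l}.
$$

We call $\alpha_{ji}=-P_{ji}'(1)$ the *lead* of the forecast. It is the number of steps by which the forecast runs ahead of a linearly growing price. Algorithm 2.1 is the case $q=d=1$ and $P_{1i}=P_{\alpha_i}$, where

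$$
P_\alpha(z)=1+\alpha(1-z).
$$

Write $\bar x^n,\bar\lambda^n$ for the averages of the iterates $1,\dots,n$. We say that an algorithm has **property (C)** on a problem if the following hold for all initial data.

- The sequence $(x^k,\lambda^k)$ converges to a saddle point.
- $\min_{k\le n}\|(x^{k+1}-x^k,\lambda^{k+1}-\lambda^k)\|^2=o(1/n)$.
- $L(\bar x^n,\lambda^*)-L(x^*,\bar\lambda^n)=\mathcal O(1/n)$ for each saddle point $(x^*,\lambda^*)$.
- If $\varphi=0$, the objective error and the infeasibility of $\bar x^n$ are $\mathcal O(1/n)$.

Fix a saddle point, and normalize the errors and the data by

$$
\xi_i^k=\sqrt{r_i}\,(x_i^k-x_i^*),\quad \eta_j^k=\frac{\lambda_j^k-\lambda_j^*}{\sqrt\sigma},\quad K_{ji}=\sqrt{\frac{\sigma}{r_i}}A_{ji},\quad \nu_i=\frac{\mu_i}{r_i}.
$$

Put $w^k=(\xi^k,\eta^k)$ and

$$
\begin{aligned}
f_i(\xi)&=\theta_i(x_i^*+\xi/\sqrt{r_i})-\theta_i(x_i^*)-\lambda^{*\mathrm T}A_i\xi/\sqrt{r_i}-\tfrac{\nu_i}2\|\xi\|^2,\\
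f_j'(\eta)&=\varphi_j(\lambda_j^*+\sqrt\sigma\eta)-\varphi_j(\lambda_j^*)+\sqrt\sigma\,\eta^{\mathrm T}(Ax^*-b)_j .
\end{aligned}
$$

Here a prime on $f,g,h$ only marks a dual block. The functions $f_i,f_j'$ are closed, convex and nonnegative, and they vanish at $0$. Moreover,

$$
L(x^k,\lambda^*)-L(x^*,\lambda^k)=\sum_i\Big(f_i(\xi_i^k)+\frac{\nu_i}2\|\xi_i^k\|^2\Big)+\sum_jf_j'(\eta_j^k).\tag{2.2}
$$

For $k\ge1$, the optimality conditions of (2.1) read

$$
\begin{aligned}
g_i^k&:=-(\xi_i^k-\xi_i^{k-1})-\nu_i\xi_i^k+\sum_{j}K_{ji}^{\mathrm T}\sum_lc_{jil}\eta_j^{k-l}\in\partial f_i(\xi_i^k),\\
g_j'^{\,k}&:=-(\eta_j^k-\eta_j^{k-1})-\sum_iK_{ji}\xi_i^{k-1}\in\partial f_j'(\eta_j^k).
\end{aligned}\tag{2.3}
$$

If $\varphi=0$, then $Ax^*=b$, so $f_j'=0$ and $g_j'^{\,k}=0$.

On the unit circle we write $u=|1-z|^2=2-z-z^{-1}$. Note that $\operatorname{Re}(1-z)=u/2$.

**Definition 2.3** A *multiplier* is a Laurent series $N(z)=\sum_{l\in\mathbb Z}n_lz^l$ with real, geometrically decaying coefficients. It is *admissible* if $N(1)\ge0$ and $n_l\le0$ for all $l\ne0$.

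Admissible multipliers form a convex cone. They satisfy $\operatorname{Re}N(z)\ge N(1)$ for $|z|=1$.

**Lemma 2.4** *Let $f$ be closed and convex with $f\ge f(0)=0$. Let $g^k\in\partial f(v^k)$ for $k\ge1$, where both sequences grow at most polynomially. Put $\tilde g^k=\rho^kg^k$ and $\tilde v^k=\rho^kv^k$ for $k\ge1$, and extend both by zero. If $N$ is admissible and $N(1)>0$, then for all $\rho<1$ close enough to $1$, depending only on $N$,*

$$
\sum_{k,l}n_l\langle\tilde g^{k-l},\tilde v^k\rangle\ge\frac{N(1)}2\sum_{k\ge1}\rho^{2k}f(v^k).
$$

*Proof* The conjugate $f^*$ is nonnegative. Put

$$
G=\sum_k\langle\tilde g^k,\tilde v^k\rangle=\sum_{k\ge1}\rho^{2k}\big(f^*(g^k)+f(v^k)\big).
$$

The Fenchel–Young inequality gives

$$
\sum_k\langle\tilde g^{k-l},\tilde v^k\rangle\le\rho^{l}\sum_{k\ge1}\rho^{2k}f^*(g^k)+\rho^{-l}\sum_{k\ge1}\rho^{2k}f(v^k)\le\rho^{-|l|}G.
$$

So the double sum in the statement is at least $G\sum_ln_l\rho^{-|l|}$. The factor $\sum_ln_l\rho^{-|l|}$ tends to $N(1)$ as $\rho\uparrow1$. □

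Given multipliers $N_1,\dots,N_p$ and $M_1,\dots,M_q$, define for $|z|=1$ the Hermitian form

$$
\Phi(z)[\xi,\eta]=\sum_ih_i\|\xi_i\|^2+\sum_jh_j'\|\eta_j\|^2-\operatorname{Re}\sum_{(j,i)\in\mathcal E}B_{ji}\,\xi_i^{\mathrm H}K_{ji}^{\mathrm T}\eta_j,\tag{2.4}
$$

where

$$
\begin{aligned}
h_i&=\operatorname{Re}[(1-z)N_i]+\nu_i[\operatorname{Re}N_i-N_i(1)],\\
h_j'&=\operatorname{Re}[(1-z)M_j],\qquad B_{ji}=N_iP_{ji}-\overline{zM_j}.
\end{aligned}
$$

The form $\Phi$ depends linearly on the multipliers.

**Lemma 2.5** *Suppose that $\alpha_{ji}=\beta_i+\gamma_j$ on $\mathcal E$ for some real $\beta_i,\gamma_j$. Suppose that there are multipliers with the following properties.*

1. *All $N_i(1)$ and $M_j(1)$ equal the same number $\varepsilon>0$.*
2. *All $N_i$ are admissible. Unless $\varphi=0$, so are all $M_j$.*
3. *For some $c>0$, $\Phi(z)\succeq cuI$ on the unit circle.*

*Then Algorithm 2.2 has property (C).*

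*Proof* Put $D_0^2=\|w^0\|^2+\sum_{l=1}^{d-1}\|\eta^{-l}\|^2$. Below, $C$ denotes constants that depend only on $K$, $\nu_i$, $\beta_i$, $\gamma_j$, the forecasts and the multipliers. In particular, they depend neither on the functions nor on the saddle point.

*Step 1: a weighted form.* For $\rho=1-\delta<1$, let $\Phi_\rho$ be the form (2.4) with coefficients

$$
\begin{aligned}
h_i^\rho&=\rho^{\beta_i}\big\{\operatorname{Re}[(1-\rho z)N_i]+\nu_i[\operatorname{Re}N_i-\varepsilon]\big\},\\
h_j'^{\,\rho}&=\rho^{-1-\gamma_j}\operatorname{Re}[(1-\rho z)M_j],\\
B_{ji}^\rho&=\rho^{\beta_i}N_i(z)P_{ji}(\rho z)-\rho^{-\gamma_j}\overline{zM_j(z)}.
\end{aligned}
$$

These are smooth in $(\rho,z)$, and $\Phi_1=\Phi$. At $\rho=z=1$, the $\rho$-derivatives of $h_i^\rho$ and $h_j'^{\,\rho}$ equal $-\varepsilon$. That of $B_{ji}^\rho$ equals $\varepsilon(\beta_i-\alpha_{ji}+\gamma_j)=0$. Hence

$$
\Phi_\rho=\Phi+\varepsilon\delta I+\mathcal O(\delta\sqrt u+\delta^2).
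$$

By Young's inequality, for all small $\delta$,

$$
\Phi_\rho(z)\succeq\tfrac12(cu+\varepsilon\delta)I.\tag{2.5}
$$

*Step 2: the estimate under polynomial growth.* Assume for now that $w^k$ grows at most polynomially. Weight and truncate all sequences as in Lemma 2.4, and write $\hat v(z)=\sum_k\tilde v^kz^k$. Then (2.3) becomes

$$
\begin{aligned}
\hat g_i&=-(1-\rho z+\nu_i)\hat\xi_i+\sum_jP_{ji}(\rho z)K_{ji}^{\mathrm T}\hat\eta_j+\hat e_i,\\
\hat g_j'&=-(1-\rho z)\hat\eta_j-\rho z\sum_iK_{ji}\hat\xi_i+\hat e_j'.
\end{aligned}
$$

The terms $\hat e$ collect the initial data. They are polynomials of degree at most $d$ with coefficients bounded by $CD_0$.

Multiply the first equation by $\rho^{\beta_i}N_i\hat\xi_i^{\mathrm H}$ and the second by $\rho^{-1-\gamma_j}M_j\hat\eta_j^{\mathrm H}$. Sum over $i$ and $j$, take real parts, and average over the circle. By Parseval's identity and Lemma 2.4, the left side is at least

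$$
\frac\varepsilon4\sum_{k\ge1}\rho^{2k}\Big(\sum_if_i(\xi_i^k)+\sum_jf_j'(\eta_j^k)\Big).
$$

If $\varphi=0$, the dual terms vanish on both sides of this bound, whatever $M_j$ is.

The right side is the average of

$$
-\Phi_\rho[\hat\xi,\hat\eta]-\varepsilon\sum_i\rho^{\beta_i}\nu_i\|\hat\xi_i\|^2,
$$

plus the contribution of $\hat e$. To bound that contribution, put $S^2=\sum_k\|\tilde w^k-\tilde w^{k-1}\|^2$, which is the average of $u\|\hat w\|^2$. Since $\tilde w^0=0$, we have $\|\tilde w^k\|\le\sqrt k\,S$. The coefficients of $N_i\hat e_i$ and $M_j\hat e_j'$ decay geometrically, so the contribution is at most $CD_0S$.

Using (2.2) and (2.5), we obtain

$$
S^2+\delta\sum_{k\ge1}\rho^{2k}\|w^k\|^2+\sum_{k\ge1}\rho^{2k}\big[L(x^k,\lambda^*)-L(x^*,\lambda^k)\big]\le CD_0S.
$$

Thus $S\le CD_0$. Letting $\rho\uparrow1$ and applying Fatou's lemma gives

$$
\sum_{k\ge1}\Big(\|w^k-w^{k-1}\|^2+L(x^k,\lambda^*)-L(x^*,\lambda^k)\Big)\le CD_0^2,\tag{2.6}
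$$

$$
\limsup_{\rho\uparrow1}\,(1-\rho)\sum_{k\ge1}\rho^{2k}\|w^k\|^2\le CD_0^2.\tag{2.7}
$$

*Step 3: the growth is polynomial.* Fix $n$. Add to each $\theta_i$ the indicator of a closed ball containing $x_i^*,x_i^1,\dots,x_i^n$. The point $(x^*,\lambda^*)$ remains a saddle point, and the first $n$ iterates do not change.

For the modified problem, $x^k$ is bounded. Nonexpansiveness of the dual proximal map gives

$$
\|\lambda^{k+1}-\lambda^*\|\le\|\lambda^k-\lambda^*\|+\sigma\|A(x^k-x^*)\|,
$$

so $\lambda^k$ grows at most linearly. Step 2 applies and yields $\sum_{k\le n}\|w^k-w^{k-1}\|^2\le CD_0^2$. Since $n$ is arbitrary, the original sequence satisfies $\|w^k\|=\mathcal O(\sqrt k)$. Hence (2.6) and (2.7) hold for it.

*Step 4: convergence.* By (2.7), the iterates have a cluster point. By (2.6), their increments tend to zero. Closedness of the subdifferentials then shows that every cluster point is a saddle point.

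Take a cluster point as $(x^*,\lambda^*)$, and restart the algorithm at times along which the iterates approach it. The corresponding values of $D_0$ tend to zero. The left side of (2.7) is unchanged by a restart, so it is zero. By the triangle inequality, this cannot hold for two different points. The cluster point is therefore unique.

A sequence in finite dimensions with vanishing increments and exactly one cluster point converges. Otherwise it would cross some sphere around that point infinitely often, and so have a second cluster point on the sphere.

The first two rates follow from (2.6) and convexity. If $\varphi=0$, then $A\bar x^n-b=(\lambda^1-\lambda^{n+1})/(\sigma n)$. The objective error equals the gap plus $\lambda^{*\mathrm T}(A\bar x^n-b)$, which gives the last assertion. □

The next lemma supplies multipliers that behave well near $z=1$.

**Lemma 2.6** *Suppose that $\alpha_{ji}=\beta_i+\gamma_j$ on $\mathcal E$ with all $\beta_i,\gamma_j>0$. There are admissible multipliers, independent of $K$ and equal to $1$ at $z=1$, and a constant $b_0>0$ such that*

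$$
h_i\ge\beta_iu,\qquad h_j'\ge\gamma_ju,\qquad|B_{ji}|\le b_0u.
$$

*If $q=1$, they can be chosen so that also $B_{1i}=\mathcal O(u^{3/2})$.*

*Proof* For real $\ell$ and $s\ge|\ell|$, the multiplier $N=1+\ell(1-z)+su$ is admissible. It satisfies $N(1)=1$ and $N'(1)=-\ell$. Since $\operatorname{Re}(1-z)^2=u^2/2-u$,

$$
\operatorname{Re}[(1-z)N]=(\tfrac12-\ell)u+\tfrac12(\ell+s)u^2\ge(\tfrac12-\ell)u.
$$

Take $\ell=\frac12-\beta_i$ for $N_i$ and $\ell=\frac12-\gamma_j$ for $M_j$. Both $N_iP_{ji}$ and $z^{-1}M_j(z^{-1})$ then have value $1$ and derivative $-\frac12-\gamma_j$ at $z=1$. So $B_{ji}/u$ is a Laurent polynomial, and is bounded on the circle.

Now let $q=1$, and let $s_i$ and $s_0$ be the values of $s$ in $N_i$ and $M_1$. The value of $B_{1i}/u$ at $z=1$ is $s_i-s_0+\tau_i$, where $\tau_i$ is real and independent of $s_i$ and $s_0$. Choose $s_0$ large and $s_i=s_0-\tau_i$. □

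### 2.2 One Parameter for Each Block

In this subsection $q=1$, and we drop the index $j$. For $a>0$, put $c_a=a(1+2a)$ and

$$
T_a(z)=(\tfrac12+a)+(\tfrac12-a)z^{-1},\qquad V=P_aT_a=\frac{1+z^{-1}}2+\frac{c_a}2u.\tag{2.8}
$$

The last equality follows by expanding the product.

**Lemma 2.7** *Let $|z|=1$ and $\alpha\ge a$. Then*

$$
\operatorname{Re}[(1-z)V]=\frac{c_au^2}4,\qquad|V-\overline{zV}|^2=\frac{c_a^2u^3}4,\tag{2.9}
$$

$$
2\operatorname{Re}\frac V{P_\alpha}\ \ge\ \operatorname{Re}\frac{(1-z)V}{P_\alpha}\ \ge\ \frac{c_au}{1+2\alpha}.\tag{2.10}
$$

*Proof* The number $(1-z)(1+z^{-1})$ is purely imaginary, and $V-\overline{zV}=\frac12c_au(1-z^{-1})$. These two facts give (2.9).

Put $v=u/4\in[0,1]$. Then

$$
\operatorname{Re}V=1-v+2c_av,\qquad|P_\alpha|^2=1-v+(1+2\alpha)^2v.
$$

Multiplying by $\overline{P_\alpha}=1+\alpha(1-z^{-1})$ gives

$$
\operatorname{Re}\frac{(1-z)V}{P_\alpha}=\frac{c_au^2/4+\alpha u\operatorname{Re}V}{|P_\alpha|^2}=u\,\frac{\alpha(1-v)+c_a(1+2\alpha)v}{(1-v)+(1+2\alpha)^2v}.
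$$

The last fraction is a weighted mean of $\alpha$ and $c_a/(1+2\alpha)$. Since $\alpha(1+2\alpha)\ge c_a$, the second inequality in (2.10) follows.

Next, $1-z^{-1}=u-(1-z)$, so $\operatorname{Re}[(1-z^{-1})V]=u\operatorname{Re}V-c_au^2/4$. The same computation gives

$$
2\operatorname{Re}\frac V{P_\alpha}-\operatorname{Re}\frac{(1-z)V}{P_\alpha}=\frac{(1-v)(2+\alpha u+c_au)}{|P_\alpha|^2}\ge0.\qquad\square
$$

**Lemma 2.8**

*(a) Let $a=1/4$ and $R=u/|P_a|^2$. Then $RV/P_\alpha$ is admissible for every $\alpha\ge0$. In particular, $RV$ is admissible.*

*(b) Let $a=1/6$ and $R=u$. Then $RV/P_\alpha$ is admissible for every $\alpha\ge1/6$.*

*Proof* We first prove a closure property. Let $T=\sum_{l\le0}t_lz^l$ be a multiplier with $t_l\ge0$, and suppose that $uT$ is admissible. We claim that $uT/P_\alpha$ is admissible for every $\alpha>0$.

With $\vartheta=\alpha/(1+\alpha)$, we have $1/P_\alpha=(1-\vartheta)\sum_{s\ge0}\vartheta^sz^s$. A coefficient of $uT/P_\alpha$ with negative index is thus a nonnegative combination of coefficients of $uT$ with negative indices. Hence it is nonpositive.

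For $l\ge0$, the $l$th coefficient of $T/P_\alpha$ is $\vartheta^lt$ for some $t\ge0$. So for $l\ge1$, the $l$th coefficient of $uT/P_\alpha$ is $-\vartheta^{l-1}(1-\vartheta)^2t\le0$. The value at $z=1$ is zero, and the claim follows.

(a) Here $RV=uT$, where

$$
T=\frac{T_a}{\overline{P_a}}=\frac{3+z^{-1}}{5-z^{-1}}=\frac35+\frac85\sum_{l\ge1}5^{-l}z^{-l}.
$$

The coefficients of $uT$ are $2t_l-t_{l-1}-t_{l+1}$. They vanish for $l\ge2$, equal $-3/5$ for $l=1$, and equal $-3/125$ for $l=-1$. For $l\le-2$ they are negative, because a geometric sequence is convex. So $uT$ is admissible, and the claim applies.

(b) Here $uT_a=(3-2z-z^{-2})/3$ is admissible, and

$$
\frac{RV}{P_\alpha}=\frac a\alpha\,uT_a+\Big(1-\frac a\alpha\Big)\frac{uT_a}{P_\alpha}.
$$

By the claim, this is a convex combination of admissible multipliers. □

**Theorem 2.9** *Consider Algorithm 2.1 and the condition*

$$
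\sigma\sum_{i=1}^p\frac{1+2\alpha_i}{r_i+\mu_i/2}\,A_iA_i^{\mathrm T}\prec4I.\tag{2.11}
$$

*(i) Suppose that all $\alpha_i\ge1/4$, or that $\varphi=0$ and all $\alpha_i\ge1/6$. If (2.11) holds, the algorithm has property (C).*

*(ii) Let the $\alpha_i\ge0$ be arbitrary. If (2.11) fails, then for $\theta_i=\frac{\mu_i}2\|\cdot\|^2$, $\varphi=0$ and $b=0$ the algorithm fails to converge from some initial point.*

*Proof* (i) Take $a$ and $R$ from Lemma 2.8(a) in the first case, and from Lemma 2.8(b) in the second. Put

$$
M^{(1)}=RV,\qquad N_i^{(1)}=RV/P_{\alpha_i}.
$$

These multipliers vanish at $z=1$ and satisfy hypothesis 2 of Lemma 2.5. The product $N_i^{(1)}P_{\alpha_i}=RV$ does not depend on $i$, so all $B_i$ equal $B=R(V-\overline{zV})$. For $z\ne1$, Lemma 2.7 gives

$$
h'>0,\qquad\frac{|B|^2}{4h'}=\frac{Rc_au}4,\qquad h_i\ge\Big(1+\frac{\nu_i}2\Big)\frac{Rc_au}{1+2\alpha_i}>0.
$$

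By the Schur complement, the associated form $\Phi^{(1)}(z)$ is positive definite if

$$
\frac{|B|^2}{4h'}\sum_i\frac{K_iK_i^{\mathrm T}}{h_i}\prec I.
$$

The left side is at most

$$
\frac14\sum_i\frac{1+2\alpha_i}{1+\nu_i/2}K_iK_i^{\mathrm T},
$$

which is one quarter of the left side of (2.11). Hence $\Phi^{(1)}(z)\succ0$ for $z\ne1$, and $\Phi^{(1)}(1)=0$.

Now put $\gamma=\frac12\min_i\alpha_i$ and $\beta_i=\alpha_i-\gamma$. Let $N_i^{(2)},M^{(2)}$ be the multipliers of Lemma 2.6 with $B_i=\mathcal O(u^{3/2})$. Their form satisfies $\Phi^{(2)}\succeq\frac\gamma2uI$ on an open arc around $z=1$, whatever the size of $K$. Outside this arc, $\Phi^{(1)}$ is uniformly positive definite and $\Phi^{(2)}$ is bounded.

For small $\varepsilon>0$, the multipliers $N_i^{(1)}+\varepsilon N_i^{(2)}$ and $M^{(1)}+\varepsilon M^{(2)}$ therefore satisfy all hypotheses of Lemma 2.5.

(ii) We adapt the linear example of [5]. For the stated data and the saddle point $0$, the iteration is (2.3) with all subgradients equal to zero. It has a solution $w^k=(-s)^{-k}w^0$ with $\eta^0\ne0$ whenever $1$ is an eigenvalue of

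$$
H(s)=\frac s{1+s}\sum_i\frac{1+\alpha_i(1+s)}{1+s+\nu_i}K_iK_i^{\mathrm T}.
$$

We have $H(0)=0$, and $H(1)$ is one quarter of the left side of (2.11). By continuity, the largest eigenvalue of $H(s)$ equals $1$ for some $s\in(0,1]$. The corresponding solution does not converge. □

Under the eCPPA conditions of [1], with a common $\alpha$ and $\sigma=\alpha/t$, the left side of (2.11) is at most $(2+1/\alpha)I$. So Theorem 2.9 contains the global convergence stated there for $\alpha>1/2$.

### 2.3 One Forecast for Each Block and Constraint

We now return to Algorithm 2.2. Its behavior for small step sizes is governed by the system

$$
\beta_i+\gamma_j=\alpha_{ji}\quad\text{for all }(j,i)\in\mathcal E.\tag{2.12}
$$

**Theorem 2.10** *Fix the graph $\mathcal E$ and the forecasts $P_{ji}$.*

*(i) Suppose that (2.12) has a solution with all $\beta_i,\gamma_j>0$. Then there is $\kappa>0$, depending only on the graph and the forecasts, such that Algorithm 2.2 has property (C) whenever $\sigma\sum_ir_i^{-1}A_iA_i^{\mathrm T}\preceq\kappa I$.*

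*(ii) Suppose that (2.12) has no solution with all $\beta_i,\gamma_j\ge0$. Then there is a matrix $A$ with scalar blocks, supported on $\mathcal E$, with the following property. For $\theta_i=0$, $\varphi=0$, $b=0$ and every sufficiently small $\sigma=1/r_1=\dots=1/r_p$, the iterates grow exponentially from some initial data.*

*Proof* (i) Take the multipliers of Lemma 2.6, and let $\delta$ be the least of the $\beta_i$ and $\gamma_j$. The step-size condition says $\|K\|^2\le\kappa$. Hence

$$
\Phi(z)[\xi,\eta]\ge u\Big(\delta\|\xi\|^2+\delta\|\eta\|^2-b_0\sqrt{\kappa pq}\,\|\xi\|\|\eta\|\Big).
$$

For $\kappa=\delta^2/(b_0^2pq)$, we get $\Phi\succeq\frac\delta2uI$. Lemma 2.5 applies.

(ii) The system has no nonnegative solution on some connected component of $\mathcal E$. We set $A$ to zero outside this component, and so may assume that $\mathcal E$ is connected.

By Farkas' lemma, there is a real matrix $Y=(y_{ji})$ supported on $\mathcal E$ with nonnegative row and column sums and

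$$
\sum_{(j,i)\in\mathcal E}\alpha_{ji}y_{ji}<0.\tag{2.13}
$$

Adding a small positive constant on $\mathcal E$, we make all these sums positive. Write the row sums as $\pi_j^2$ and the column sums as $\chi_i^2$, with $\pi_j,\chi_i>0$. Define

$$
A_{ji}=\frac{y_{ji}}{\pi_j\chi_i}.
$$

Then $A\chi=\pi$ and $A^{\mathrm T}\pi=\chi$. So $1$ is an eigenvalue of $AA^{\mathrm T}$ with eigenvector $\pi$.

We may assume that this eigenvalue is simple. Indeed, $AA^{\mathrm T}$ is similar to

$$
\operatorname{diag}(\pi_j^{-2})\,Y\operatorname{diag}(\chi_i^{-2})\,Y^{\mathrm T}.
$$

The derivative at $1$ of the characteristic polynomial of this matrix is a rational function of the $y_{ji}$. If all $y_{ji}>0$ on $\mathcal E$, the matrix is stochastic and irreducible, and the derivative is nonzero by the Perron–Frobenius theorem. It is therefore nonzero on a dense set. A small perturbation of $Y$ makes it nonzero while preserving (2.13) and the positivity of the sums.

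Let $A(s)$ have entries $P_{ji}(e^{-s})A_{ji}$. Let $\Lambda(s)$ be the analytic eigenvalue of $A\,A(s)^{\mathrm T}$ with $\Lambda(0)=1$. First-order perturbation theory gives

$$
\Lambda'(0)=\frac{\chi^{\mathrm T}A'(0)^{\mathrm T}\pi}{\|\pi\|^2}=\frac{\sum\alpha_{ji}y_{ji}}{\|\pi\|^2}<0.
$$

With the stated step sizes, $K=\sigma A$. Substitute $w^k=e^{sk}w^0$, with $s\ne0$, into (2.3) with zero subgradients, and eliminate $\xi^0$. A nonzero complex solution exists if

$$
4\sinh^2(s/2)=-\sigma^2\Lambda(s).
$$

By the implicit function theorem, the equation $2\sinh(s/2)=\mathrm i\sigma\sqrt{\Lambda(s)}$ has a root

$$
s=\mathrm i\sigma-\tfrac12\Lambda'(0)\sigma^2+\mathcal O(\sigma^3).
$$

Its real part is positive for all small $\sigma>0$. The real or the imaginary part of $w^k$ is then a real trajectory with exponential growth. □

## 3 Examples

The examples in this section are exact and involve no numerical simulation. In the first two we identify $\mathbb R^2$ with $\mathbb C$.

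**Example 3.1** *The bound $1/6$ cannot be lowered.* We use a cycle on the roots of unity, a device employed for the heavy-ball method in [16].

Let $p=1$, $A=I_2$, $b=0$, $\varphi=0$, $r=1$ and $\sigma=3$. Put $\omega=e^{2\pi\mathrm i/3}$, and let $\theta$ be the indicator of the triangle with vertices $1,\omega,\omega^2$. The origin is a saddle point. Set

$$
x^k=\omega^k,\qquad\lambda^k=(1-\bar\omega)\omega^k.
$$

Then $\lambda^{k+1}-\lambda^k=-3x^k$, and

$$
(1+\alpha)\lambda^k-\alpha\lambda^{k-1}-(x^k-x^{k-1})=\alpha(1-\bar\omega)^2\omega^k=3\alpha e^{\pi\mathrm i/3}\omega^k.
$$

This vector lies in the normal cone of the triangle at $\omega^k$. So Algorithm 2.1 has a cycle of period three for every $\alpha\ge0$. Condition (2.11) reads $3(1+2\alpha)<4$, and it holds for every $\alpha<1/6$.

**Example 3.2** *For monotone operators, any mismatch permits divergence.* Let $p=2$, $A_1=A_2=I_2$, $b=0$ and $\varphi=0$. Fix any $\sigma,r_1,r_2>0$ and any $\alpha_1\ne\alpha_2$.

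Replace $\partial\theta_i$ by multiplication by $r_iF_i$, where $F_i\in\mathbb C$ and $\operatorname{Re}F_i>0$. This operator is strongly monotone, and the primal step is its resolvent. We show that for suitable $F_1,F_2$ the iteration diverges.

Put $k_i=\sigma/r_i$. A nonzero trajectory proportional to $z^{-k}$ exists if

$$
\frac{1-z}z+\sum_{i=1}^2\frac{k_iP_{\alpha_i}(z)}{1-z+F_i}=0.\tag{3.1}
$$

Let $z\ne1$ be close to $1$ with $|z|\le1$, and put $\delta=\operatorname{Re}(1-z)>0$. As $F_i$ varies, $1/(1-z+F_i)$ fills the open disc with center and radius $1/(2\delta)$. A sum of two open discs is an open disc. Hence (3.1) can be solved for $F_1,F_2$ if

$$
\Big|\frac{2\delta(1-z)}z+\sum_ik_iP_{\alpha_i}(z)\Big|^2<\Big(\sum_ik_i|P_{\alpha_i}(z)|\Big)^2.\tag{3.2}
$$

On the unit circle, $2\delta=u$. Put $k_+=k_1+k_2$ and $m=k_1\alpha_1+k_2\alpha_2$. Up to $\mathcal O(u^2)$, the two sides of (3.2) are

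$$
k_+^2+(k_+m+m^2)u\qquad\text{and}\qquad k_+^2+k_+u\sum_ik_i\alpha_i(1+\alpha_i).
$$

The right side exceeds the left by $k_1k_2(\alpha_1-\alpha_2)^2u+\mathcal O(u^2)$. So (3.2) holds at some point of the circle near $1$. By continuity it also holds at some $z$ with $|z|<1$, which gives exponential divergence.

In contrast, for $\alpha_1=\alpha_2=1$ and small step sizes the iteration is a proximal point method, and it converges for all such operators.

**Example 3.3** *Delays and networks.* Let $q=1$. Suppose that block $i$ receives the price with a fixed delay $d_i$ and extrapolates with weight $a_i$. Then $P_{1i}=z^{d_i}P_{a_i}$, and the lead is $a_i-d_i$.

By Theorem 2.10, small step sizes give convergence if every $a_i>d_i$. They do not guarantee it if some $a_i<d_i$. Thus a block needs only an upper bound on its own delay, and no information about the other forecasts.

Next take two blocks and two constraints, with all four links present and ordinary extrapolation on each link. If

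$$
\alpha_{11}+\alpha_{22}\ne\alpha_{12}+\alpha_{21},
$$

then (2.12) is unsolvable, and Theorem 2.10(ii) applies. Changing a single one of the four parameters of the CPPA away from $1$, by any amount, is therefore unsafe. Changing both parameters of one block to a common value $\alpha\geq 1/4$ is safe under (2.11).

Divergence can also occur when the graph has no cycle. On the path with $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=3$, a nonnegative solution of (2.12) would give $3=\gamma_1+\beta_2\le2$.

**Example 3.4** *Correlation matrix calibration.* Example 3.1 of [1] minimizes $\frac12\|X-C\|_F^2$ over $X\succeq0$ with $\operatorname{diag}(X)=e$. Its fastest run uses

$$
\alpha=\sqrt{0.03}\approx0.173,\qquad r=0.6,\qquad t=1.05\cdot0.1/2=0.0525.
$$

Convergence for this choice is left open there.

Here $\mu=1$, $AA^{\mathrm T}=I$ and $\alpha>1/6$, and a saddle point exists because the identity matrix is strictly feasible. By Theorem 2.9, the gCPPA converges for every $C$ and every initial point if

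$$
t>\frac{\alpha(1+2\alpha)}{4r+2}\approx0.0530.\tag{3.3}
$$

The condition is also necessary within this problem class. Take $C=0$, $X^0=0$ and $\lambda^0=[2(r+1)-(1+\alpha)\sigma]e$. Then $X^1=2I$, $\lambda^2=\lambda^0$, and

$$
X^2=\frac{\max\{4r+2-(1+2\alpha)\sigma,\,0\}}{r+1}\,I.
$$

If (3.3) fails, then $X^2=0$ and the iteration has period two.

So the parameters used in [1] lie just outside the region of guaranteed convergence, and increasing $t$ by one percent brings them inside. This does not contradict the experiments there, which use other data and another initial point.

## 4 Conclusions

The blocks of a customized proximal point algorithm do not have to agree on the extrapolation parameter. For parameters of at least $1/6$ with equality constraints, or at least $1/4$ in general, convergence follows from the additive condition (2.11), which is sharp. When forecasts also depend on the constraint, the system (2.12) separates convergence from divergence for small step sizes. Both convergence results use convexity beyond the monotonicity of subgradients.

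Three questions remain open here. We have not decided whether (2.11) suffices for general $\varphi$ when the least parameter lies in $[1/6,1/4)$. Theorem 2.10 does not cover the case in which (2.12) has nonnegative solutions but no positive one. Finally, our rates concern averages and best iterates, and we have not proved a rate for the last iterate.
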